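# THE EXACT PRICE OF SIMPLE RANDOM SAMPLING IN THE RECONSTRUCTION OF PATTERNS

Claude

*Autonomous unpublished manuscript*

> A pattern with $m$ colors is to be reconstructed from the colors observed, without error, at finitely many points. The loss is the measure of the wrongly colored set. A design is *balanced* if its expected sampling density is constant. When the prior is invariant under a transitive compact group, every fixed design is equivalent to a balanced one. We determine how much can be lost by using independent random points instead of such a design.
>
> Suppose that a nonsequential balanced design with $r$ points has Bayes risk at most $\varepsilon$. For fixed $m$ and $\varepsilon\to0$, the largest possible Bayes risk of $c(r+1)\log(1/\varepsilon)$ independent points, over all priors and all $r$, is $\varepsilon^{c+o(1)}$ if $c<1$. If $c>1$ it is $(\Psi(c)+o(1))\varepsilon$, where
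> $$\Psi(c)=\Big[1-\frac{1}{2c\operatorname{arccosh}e^{1/(2c)}}\Big]^{-1}.$$
> Both values are attained by rotation-invariant priors on the circle. We also give a comparison of risk functions that needs no prior. Finally, if balanced designs achieve the rate $r^{-\alpha}$, then $N$ independent points achieve $N^{-\alpha}(\log N)^{\alpha/(1+\alpha)}$, and the power of the logarithm cannot be reduced.

*Key words and phrases.* Pattern, sample points, balanced design, simple random sampling, reconstruction rule, Bayes risk.

## 1. Introduction and summary

Switzer (1967) considered a stationary colored region that can be inspected only at finitely many sample points. Moore (1974) gave a decision-theoretic form of the problem for $m,n$-patterns, the colorings of an interval with at most $m$ colors and $n$ cells. He showed that, for any prior, random sample points can be replaced by suitable fixed ones without increasing the Bayes risk. He found the best points for one prior and left the general choice open.

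The best points depend on the prior, and may be hard to find even when the prior is known. This paper studies the converse of Moore's theorem: how much is lost if the search is abandoned and the points are drawn independently at random? We compare independent points with all balanced designs. For invariant priors this includes the best fixed design. No smoothness, mixing or Markov assumption is made.

Comparisons of systematic and random sampling go back at least to Cochran (1946), who estimated a mean under assumptions on the correlogram. For linear approximation in Hilbert spaces there is now a general theory; see Wasilkowski and Woźniakowski (2007), Krieg (2019) and the survey by Sonnleitner and Ullrich (2023). It rests on linear subspaces and least squares, which are not available for an arbitrary prior on colorings. Fischer, Lachish and Vasudev (2015) replace chosen points by random ones in property testing, at a much larger cost.

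For patterns, the general bound of learning theory comes from counting (Benedek and Itai (1991); Kulkarni, Mitter and Tsitsiklis (1993)). A design with $r$ points produces at most $m^r$ reconstructions. Choosing among them with error $O(\varepsilon)$ takes on the order of $r\varepsilon^{-1}\log m$ random points. Local packing numbers (Bshouty, Li and Long (2009)) can refine such bounds, but they concern the worst case over a class and lose constant factors.

Section 2 gives the definitions. In Section 3, any balanced procedure is replaced by one that uses on the order of $r\log(m/\varepsilon)$ independent points. The two risks are compared at every pattern, and the new rule returns an $m,n$-pattern whenever the old one does.

Section 4 contains the main result, Theorem 4.1, which is the exact worst-case Bayes risk stated in the abstract. There is a threshold at the coupon collector's sample size $r\log(1/\varepsilon)$. Below it, the ratio of the two risks can be a power of $1/\varepsilon$. Above it, the limiting ratio is at most $\Psi(1+)\approx1.855$, and it tends to one like $1+1/(2\sqrt c)$. The examples proving sharpness are in Section 5. Section 6 treats rates of convergence, and the Appendix proves two elementary inequalities.

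The boundary case $c=1$ is not treated. The extremal priors have many cells, so sharpness is not claimed for a fixed $n$. The rules are not claimed to be fast to compute.

Several ideas are borrowed.

- Exponential weighting, and the constant in Proposition 4.1, come from Vovk (1990), Littlestone and Warmuth (1994) and Cesa-Bianchi et al. (1997).
- Proposition 3.1(i) is the progressive mixture used by Yang and Barron (1999).
- Proposition 3.1(ii) was suggested by a differential inequality for submodular functions in Calinescu et al. (2007).
- The stages in Theorem 6.1 follow Krieg (2019).
- Mutual information is used to control the reuse of data, as in Russo and Zou (2016).

## 2. Patterns and balanced designs

Let $(\mathcal X,W)$ be a standard Borel probability space and $K$ a set of $m\ge2$ colors. A *pattern* is a measurable map $a:\mathcal X\to K$. The loss in reconstructing $a$ by $b$ is $W(a\triangle b)$, where $a\triangle b=\{x:a(x)\ne b(x)\}$. A *prior* $\lambda$ is the law of a jointly measurable random pattern. All rules are measurable, and logarithms are natural unless a base is shown.

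**Definition.** A *procedure* $\delta$ of size $r$ consists of:

1. a random element $\omega$, independent of the pattern;
2. a *design*, which selects each point $y_i$, $1\le i\le r$, from $\omega$ and the colors seen at $y_1,\dots,y_{i-1}$;
3. a *rule*, which assigns a pattern $\Phi_{\omega,z}$ to each $\omega$ and each $z\in K^r$.

With $Z=(a(y_1),\dots,a(y_r))$, the risk is $R(a,\delta)=E\,W(a\triangle\Phi_{\omega,Z})$. The Bayes risk is its integral with respect to $\lambda$. A design is *nonsequential* if its points depend only on $\omega$, and *fixed* if they are constant.

**Definition.** A design is *balanced at $a$* if, when the pattern is $a$,
$$\sum_{i=1}^rP(y_i\in A)=rW(A)\quad\text{for every measurable }A.$$

For a nonsequential design this condition does not involve $a$, and we simply say *balanced*. Examples are randomly shifted grids on a torus and proportionally stratified samples.

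An *observation* will mean a pair $(X_i,Y_i)$, where the $X_i$ are independent with law $W$ and $Y_i=a(X_i)$. Let $B_N=B_N(\lambda)$ be the smallest Bayes risk obtainable from $N$ observations. No restriction is placed on the number of cells of the reconstruction.

**Proposition 2.1.**

(i) *Let a compact metrizable group act measurably and transitively on $\mathcal X$, preserving $W$ and $\lambda$. For every fixed procedure there is a nonsequential balanced procedure with the same size and the same Bayes risk.*

(ii) *Let $a$ be a stationary random pattern on $\mathbb R^k$. Suppose that a fixed procedure of size $r$ reconstructs it on the unit cube with Bayes risk $\varepsilon$. For each integer $L\ge1$ there is a nonsequential balanced procedure of size $rL^k$ on $[0,L)^k$, with normalized volume, whose Bayes risk is at most $\varepsilon+k/L$.*

**Proof.** For (i), draw $g$ from Haar measure, apply the procedure to $a\circ g$, and compose the result with $g^{-1}$. Each sample point then has law $W$.

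For (ii), repeat the design periodically and shift it by a uniform vector modulo $L$. Apply the rule in each shifted unit cube that does not wrap around. These cubes cover a fraction at least $1-k/L$ of the region. □

In the other direction, fixing a suitable value of $\omega$ turns a nonsequential procedure into a fixed one without increasing its Bayes risk. This is Moore's argument.

## 3. Replacement of a design by a random sample

**Theorem 3.1.** *Let $\delta$ be a procedure of size $r$, possibly sequential. Let $0<\varepsilon\le1/8$ and $c>0$. There is a rule $\delta'$ based on*
$$\lceil(r+1)\log(1/\varepsilon)\rceil+\lceil cr\log(m/\varepsilon)\rceil$$
*observations such that, for every pattern $a$ at which $\delta$ is balanced,*
$$R(a,\delta')\le(1+c^{-1/2})^2\,\big(R(a,\delta)+\varepsilon\big).$$
*Every reconstruction produced by $\delta'$ is one of the patterns $\Phi_{\omega,z}$.*

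The idea is to use the observations to guess what the design would have seen. Throughout this section, $a$ is a pattern at which $\delta$ is balanced. None of the constructions depends on $a$.

A *guess* is a family of positive probability distributions $\pi_\omega$ on $K^r$, computed from observations. Its *cost* is
$$u=E[-\log\pi_\omega(Z)].$$
A *forecast* is a family of distributions $q(x,\cdot)$ on $K$, computed from observations and not depending on $\omega$. Its *score* is
$$h=E\int-\log q(x,a(x))\,dW(x).$$

A positive forecast defines a guess
$$\pi^q_\omega(z)=\prod_{i=1}^r q(y_i,z_i),$$
where $y_i$ is the point selected from $\omega,z_1,\dots,z_{i-1}$. By balance,
$$\text{the cost of }\pi^q\text{ is }rh.\tag{3.1}$$

For $0<\eta\le1/2$, put $\varphi_{\omega,z}(x,b)=(1-\eta)1\{\Phi_{\omega,z}(x)=b\}+\eta/m$. Then
$$\gamma:=E\int-\log\varphi_{\omega,Z}(x,a(x))\,dW(x)\le R(a,\delta)\log(m/\eta)+2\eta.\tag{3.2}$$

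**Proposition 3.1.** *Suppose that a guess of finite cost $u$ is given.*

(i) *With $k$ further observations one can construct a positive forecast of score at most $\gamma+u/k$.*

(ii) *With $t$ further observations one can construct a guess of cost at most $r\gamma+e^{-t/(r+1)}u$.*

**Proof.** Put
$$q_\omega(x,b)=\sum_z\pi_\omega(z)\varphi_{\omega,z}(x,b),$$
and let $q$ be its average over $\omega$ alone. This is a forecast with $q\ge\eta/m$. Call its score $h$. Given a new observation $(X,Y)$, define
$$\tilde\pi_\omega(z)=\pi_\omega(z)\,\varphi_{\omega,z}(X,Y)/q_\omega(X,Y).$$
By Jensen's inequality in $\omega$, the cost of $\tilde\pi$ satisfies
$$\tilde u=u+\gamma+E\log q_\omega(X,Y)\le u+\gamma-h.\tag{3.3}$$

Repeat this update $k$ times. Costs are nonnegative, so the scores of the $k$ forecasts sum to at most $k\gamma+u$. By convexity, the average of these forecasts proves (i).

For (ii), put $\theta=r/(r+1)$ and use the update
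$$\pi'_\omega(z)\ \propto\ \tilde\pi_\omega(z)^{\theta}\,\pi^q_\omega(z)^{1-\theta}.$$
The normalizing sum is at most one, by Hölder's inequality. By (3.1) and (3.3), the new cost satisfies
$$u'\le\theta(u+\gamma-h)+(1-\theta)rh=\theta(u+\gamma).$$
Thus $u'-r\gamma\le\theta(u-r\gamma)$. Iterate, and use $\theta\le e^{-1/(r+1)}$. □

For $\beta>0$ and $0\le w\le1$, define
$$\ell(w)=-\log\big(e^{-\beta}+(1-e^{-\beta})w\big).$$
Then $(1-e^{-\beta})(1-w)\le\ell(w)\le\beta$.

Given a distribution $\pi$ on $K^r$, a value of $\omega$ and a sequence of observations, put
$$\pi_i(z)\propto\pi(z)\exp\big(-\beta\,\#\{j<i:\Phi_{\omega,z}(X_j)\ne Y_j\}\big),$$
$$w_i(x,b)=\pi_i\{z:\Phi_{\omega,z}(x)=b\}.$$
At step $i$, the total unnormalized weight is multiplied by $\exp(-\ell(w_i(X_i,Y_i)))$. The final total is at least the weight of any one $z$. Hence
$$\sum_{i=1}^k\ell(w_i(X_i,Y_i))\le\beta\,\#\{i\le k:\Phi_{\omega,z}(X_i)\ne Y_i\}-\log\pi(z).\tag{3.4}$$
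This inequality is deterministic. In particular, it remains true when $\pi$ was computed from the same observations.

**Proposition 3.2.** *From a guess of cost $u$ and $k$ further observations one obtains a rule, with values among the $\Phi_{\omega,z}$, whose risk is at most*
$$(1+1/\beta)\big(\beta R(a,\delta)+u/k\big).$$

**Proof.** Draw $\omega$ and start from $\pi=\pi_\omega$. Choose $i$ uniformly from $\{1,\dots,k\}$, draw $z$ from $\pi_i$, and return $\Phi_{\omega,z}$. The risk is $k^{-1}\sum_iE[1-w_i(X_i,Y_i)]$. Apply (3.4) with $z=Z$, and use $(1-e^{-\beta})^{-1}\le1+1/\beta$. □

**Proof of Theorem 3.1.** The uniform guess has cost $r\log m$. Apply Proposition 3.1(ii) with $\eta=\varepsilon$ and $t=\lceil(r+1)\log(1/\varepsilon)\rceil$. Since $\log(1/\varepsilon)>2$, the resulting cost is at most
$$r\big[R(a,\delta)\log(m/\varepsilon)+2\varepsilon+\varepsilon\log m\big]\le r\log(m/\varepsilon)\,\big(R(a,\delta)+\varepsilon\big).$$
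Now apply Proposition 3.2 with $k=\lceil cr\log(m/\varepsilon)\rceil$ and $\beta=c^{-1/2}$. □

## 4. Bayesian reconstruction: the exact price

Fix $m$, and write $\Lambda=\log(1/\varepsilon)$.

**Definition.** Let $\mathcal P(\varepsilon,c)$ be the supremum of $B_N(\lambda)$, where $N=\lceil c(r+1)\Lambda\rceil$. The supremum is over all spaces, priors $\lambda$ and sizes $r$ for which some nonsequential balanced procedure of size $r$ has Bayes risk at most $\varepsilon$.

**Theorem 4.1.** *As $\varepsilon\to0$,*
$$\mathcal P(\varepsilon,c)=\begin{cases}\varepsilon^{c+o(1)},&0<c<1,\\[2pt] \big(\Psi(c)+o(1)\big)\,\varepsilon,&c>1,\end{cases}$$
*where*
$$\Psi(c)=\frac{\beta}{\beta-1/c},\qquad\beta=\beta(c)>0,\qquad 2\log\cosh\frac\beta2=\frac1c.$$
*The same formulas hold if the supremum is restricted to fixed procedures and to rotation-invariant priors on $2,n$-patterns of the circle, with $n$ allowed to depend on the prior.*

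By Proposition 2.1, the restricted supremum is at most $\mathcal P$. We prove the upper bounds here, and the lower bounds for the restricted supremum in Section 5.

The upper bound for $c<1$ follows from Theorem 3.1. Take any $c'<c$, replace $\varepsilon$ there by $\varepsilon^{c'}$, and take the constant in that theorem sufficiently small. This gives $\mathcal P(\varepsilon,c)=O(\varepsilon^{c'})$.

For $c>1$, Theorem 3.1 does not give the right constant, because it spends about $r\Lambda$ observations on the guess alone. We shall construct a guess that contains so little information about the locations of the observations that all of them can be used again.

Fix $1<c_0<c$. Put
$$\beta=\beta(c_0),\qquad\rho=\beta-1/c_0=2\ell(1/2),\qquad\tau=e^{-\beta}/m.$$
For a distribution $q$ on $K$, define
$$\operatorname{err}(q)=1-\max_bq_b,\qquad G(q)=\min_w\sum_bq_b\,\ell(w_b),$$
$$\mathcal L(q)=\{b:q_b\ge\tau\},\qquad d(q)=\sum_{b\notin\mathcal L(q)}q_b,$$
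where $w$ ranges over distributions on $K$. The function $G$ is concave, and $0\le G\le\beta\operatorname{err}$. The list $\mathcal L(q)$ contains every mode of $q$, so $d\le\operatorname{err}$.

The next two propositions are proved in the Appendix.

**Proposition 4.1.** *For every $q$, $\ G(q)-d(q)/c_0\ge\rho\operatorname{err}(q)$.*

**Proposition 4.2.** *If $0\le\psi\le\beta$ and $0<\zeta\le1$, then for probability measures $P$ and $Q$,*
$$E_P\psi\ge(1-\zeta)E_Q\psi-(\beta/\zeta)\,\mathrm{KL}(P\|Q).$$

**Proof of the upper bound for $c>1$.** Consider a prior and a procedure as in the definition of $\mathcal P$. Let $S_t$ denote the first $t$ observations, and let $(X,Y)$ be a separate observation. Let $q_t$ be the conditional law of $Y$ given $(X,S_t)$. Then $B_t=E\operatorname{err}(q_t)$. Put $G_t=E\,G(q_t)$. By concavity, $B_t$ and $G_t$ are nonincreasing in $t$. Entropy and mutual information are denoted by $H$ and $I$.

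*Step 1. Choice of a sample size.* By Theorem 3.1 there is a constant $C$, depending only on $c_0$, such that for small $\varepsilon$,
$$B_t\le C\varepsilon\quad\text{and}\quad G_t\le C\varepsilon\qquad\text{whenever }t\ge c_0(r+1)\Lambda.$$
Fix an integer $J$, and then an integer $p_0$ with $c_0(1+2J/p_0)<c$. Put $k=\lceil c_0(r+1)\Lambda/p_0\rceil$. For small $\varepsilon$, the sizes $(p_0+2j)k$, $0\le j\le J$, lie between $c_0(r+1)\Lambda$ and $N$. Hence there is $s=pk\le N$, with $p_0\le p<p_0+2J$, such that
$$G_s-G_{s+2k}\le C\varepsilon/J.\tag{4.1}$$
Write $D=E\,d(q_s)$, so that $D\le C\varepsilon$. Implied constants below depend only on $m,c,c_0,J$.

*Step 2. A guess with little information.* Divide $S_{s+k}$ into $p+1$ blocks of size $k$. Omitting one block leaves $s$ observations. These give a posterior distribution for the color at each point $x$, and therefore a list. Let $\mathcal L(x)$ be the union of the $p+1$ lists. Define $V=(V_1,\dots,V_r)$ by
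$$V_i=\begin{cases}Z_i,&\text{if }Z_i\in\mathcal L(y_i),\\ \text{the first color of }\mathcal L(y_i),&\text{otherwise.}\end{cases}$$
The vector $V$ is used only in the analysis. We claim that
$$H(V\mid S_{s+k},\omega)=O(r\varepsilon),\qquad H(V\mid a,\omega)=O(r\varepsilon).\tag{4.2}$$

The design is balanced and independent of $(a,S_{s+k})$. Therefore an expectation involving $(a,S_{s+k},y_i)$, when averaged over $i$, equals the same expectation with $X$ in place of $y_i$.

A list $\mathcal L(q)$ has at most $\operatorname{err}(q)/\tau$ members besides a chosen mode. The expected number of wrong colors in one list at $X$ is thus at most $(1+1/\tau)B_s$. Since $V_i\in\mathcal L(y_i)$,
$$H(V\mid S_{s+k},\omega)\le rE\log|\mathcal L(X)|\le r(p+1)(1+1/\tau)B_s.$$
This is the first assertion of (4.2).

For the second, fix $a$ and $x$. Let $\mu$ be the probability that a specified one of the lists omits $a(x)$, and let $\nu$ be the probability that all of them do. The blocks are independent, and each of these $p+1$ events ignores a different block. The Loomis–Whitney inequality for product measures (Finner (1992)) says that the $p$th power of the probability of their intersection is at most the product of their probabilities. Hence
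$$\nu\le\mu^{1+1/p}.$$
Given $(a,\omega)$, the variable $V_i$ differs from the constant $Z_i$ with probability $\nu(a,y_i)$. Its entropy is at most $\nu\log(em/\nu)$. This expression increases with $\nu$, so it is at most
$$\mu^{1+1/p}\big[\log(em)+(1+1/p)\log(1/\mu)\big]=O(\mu).$$
Since $E\mu(a,X)=D=O(\varepsilon)$, summing over $i$ proves (4.2).

Now put
$$\pi(z)=\prod_{i=1}^r\big[(1-\varepsilon)1\{z_i=V_i\}+\varepsilon/m\big].$$
The expected number of disagreements between $V$ and $Z$ is at most $rD$. Therefore
$$E[-\log\pi(Z)]\le rD\Lambda+O(r\varepsilon).\tag{4.3}$$

*Step 3. Reuse of the observations.* Apply (3.4) to this $\pi$ and to the same observations $S_{s+k}$, with $z=Z$. Since $r/(s+k)\le1/(c_0\Lambda)$, (4.3) gives
$$\frac1{s+k}\sum_{i=1}^{s+k}E\,\ell(w_i(X_i,Y_i))\le\beta\varepsilon+\frac D{c_0}+O(\varepsilon/\Lambda).\tag{4.4}$$

The function $w_i$ is determined by $(\omega,V,S_{i-1})$. Consider the conditional law of $X_i$ given $(a,\omega,V,X_1,\dots,X_{i-1})$. Its expected divergence from $W$ is
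$$I_i=I(X_i;V\mid a,\omega,X_1,\dots,X_{i-1}).$$
Proposition 4.2, applied conditionally with $\psi(x)=\ell(w_i(x,a(x)))$, gives
$$E\,\ell(w_i(X_i,Y_i))\ge(1-\zeta)E\,\ell(w_i(X,Y))-(\beta/\zeta)I_i.\tag{4.5}$$
By the chain rule and (4.2), $\sum_iI_i\le H(V\mid a,\omega)=O(r\varepsilon)$.

*Step 4. Removal of $V$.* Take $k$ more observations. For $t\ge s+k$, the pairs $(X,Y)$ and $(X_{t+1},Y_{t+1})$ have the same joint law with $(V,S_t,\omega)$. The chain rule therefore gives
$$\sum_{t=s+k}^{s+2k-1}I(Y;V\mid X,S_t,\omega)\le H(V\mid S_{s+k},\omega)=O(r\varepsilon).$$
For some $t$ in this range, the summand is $O(r\varepsilon/k)=O(\varepsilon/\Lambda)$.

Apply Proposition 4.2 with $P$ the law of $Y$ given $(X,S_t,\omega,V)$. For $Q$ take the law of $Y$ given $(X,S_t,\omega)$, which is $q_t$. The distribution $w_i(X,\cdot)$ is determined by $(X,S_t,\omega,V)$. By the definition of $G$, for every $i\le s+k$,
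$$E\,\ell(w_i(X,Y))\ge(1-\zeta)G_t-O\Big(\frac{\varepsilon}{\zeta\Lambda}\Big)\ge(1-\zeta)G_{s+2k}-O\Big(\frac{\varepsilon}{\zeta\Lambda}\Big).\tag{4.6}$$

Combine (4.4)–(4.6), with $\zeta=\Lambda^{-1/2}$. Since $G_{s+2k}=O(\varepsilon)$,
$$G_{s+2k}\le\beta\varepsilon+D/c_0+O(\varepsilon\Lambda^{-1/2}).$$
By Proposition 4.1 and (4.1),
$$\rho B_N\le\rho B_s\le G_s-D/c_0\le\beta\varepsilon+C\varepsilon/J+O(\varepsilon\Lambda^{-1/2}).$$
These estimates are uniform in the space, the prior and the design. Let $\varepsilon\to0$ and then $J\to\infty$. This gives
$$\limsup_{\varepsilon\to0}\mathcal P(\varepsilon,c)/\varepsilon\le\beta/\rho=\Psi(c_0).$$
Finally let $c_0\uparrow c$. □

## 5. Examples

We now prove the lower bounds in Theorem 4.1. The space is the circle $\mathbb R/\mathbb Z$ with arc length. The colors are $0$ and $1$, and $\oplus$ denotes addition modulo two. In each example $\varepsilon$ is fixed while $r\to\infty$.

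Divide the circle into $M=rT$ equal arcs, where $T=1$ or $T=r^3$. The arc numbered $iT+j$, with $0\le i<r$ and $0\le j<T$, is said to be in *column* $i$ and *row* $j$. A translate of the regular grid of $r$ points meets exactly the arcs of one row.

**Proposition 5.1.** *Let $g$ be a random pattern, constant on these arcs, such that $W(g=1)\le1/16$ with probability tending to one. Suppose that, from its values on any one known row, $g$ has a reconstruction constant on the arcs with expected loss at most $\varepsilon_0<\varepsilon$. For large $r$ there is then a rotation-invariant prior $\lambda$ on $2,(M+1)$-patterns such that:*

(i) *a fixed procedure of size $r+\lceil\sqrt r\rceil$ has Bayes risk at most $\varepsilon$;*

(ii) *for every $N$, $B_N(\lambda)$ is at least the corresponding Bayes risk for $g$.*

**Proof.** Choose a pattern $Q$, constant on the arcs, that differs from each of its nontrivial shifts by multiples of $1/M$ on a set of measure at least $1/4$. Independent fair colors have this property with probability at least $1-Me^{-M/32}$, by the bounded differences inequality.

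Let $v$ be uniform and independent of $g$, and put
$$a(x)=Q(x+v)\oplus g(x+v).$$
Revealing $v$ proves (ii).

For (i), sample the regular grid and $\lceil\sqrt r\rceil$ independent uniform points. The function
$$\Delta(v')=W\big(a\triangle Q(\cdot+v')\big)$$
is linear between consecutive points of $v+M^{-1}\mathbb Z$, and it is $M$-Lipschitz. When $W(g=1)\le1/16$, it is at most $1/16$ at $v$ and at least $3/16$ at the other nodes. Hence, with distance measured on the circle,
$$\Delta(v')\ge\Delta(v)+\tfrac18\min(1,M|v'-v|).$$

Among the multiples of $1/(Mr)$, choose $\hat v$ to minimize the empirical version of $\Delta$ at the independent points. By Hoeffding's inequality, the empirical error tends to zero in probability, uniformly over these $Mr$ candidates. Thus $M|\hat v-v|\to0$ in probability. In particular, $\hat v$ and $v$ lie in the same arc with probability tending to one.

On that event, the grid reveals $g$ on a known row. Form the reconstruction $\hat g$ and return $(Q\oplus\hat g)(\cdot+\hat v)$. The loss is at most $W(g\triangle\hat g)+M|\hat v-v|$. The Bayes risk is therefore at most $\varepsilon_0+o(1)$. Finally, fix the auxiliary points by Moore's argument. □

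In both examples below, the relevant random sample size is $N=(1+o(1))cr\Lambda$.

**The case $c<1$.** Take $T=1$. Color the arcs independently, giving color $1$ probability $1/20$. Then $\varepsilon_0=0$, while the Bayes risk for $g$ from $N$ observations is
$$\tfrac1{20}(1-1/r)^N\longrightarrow\varepsilon^c/20.$$
This proves the lower bound.

**The case $c>1$.** We use the soft covering lemma, which originates with Wyner (1975), in the form given by Cuff (2013, Lemma IV.1). For $0<\xi<1/2$ put
$$\kappa=\log2+\xi\log\xi+(1-\xi)\log(1-\xi).$$
Draw a codebook of at least $e^{t\kappa'}$ independent uniform words in $\{0,1\}^t$, where $\kappa'>\kappa$ is fixed. Choose one word uniformly and flip its bits independently with probability $\xi$. The lemma states that the law of the result, given the codebook, has expected total variation distance from the uniform law tending to zero as $t\to\infty$.

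Fix $c_1>c$, and now put
$$\beta=\beta(c_1),\qquad\rho=\beta-1/c_1,\qquad\xi=(1+e^\beta)^{-1}.$$
Then $\kappa=\rho/2-\beta\xi$, from which
$$c_1\kappa+\xi=c_1\rho(\tfrac12-\xi),\qquad c_1\kappa+\tfrac12=c_1\beta(\tfrac12-\xi).\tag{5.1}$$
Let $L$ be the least integer with $(1+\xi/(c_1\kappa))/L<\varepsilon$, and put $w=1/(c_1\kappa L)$. As $\varepsilon\to0$, we have $w\to0$ and $\log L=\Lambda+O(1)$. Take $\varepsilon$ so small that
$$w+1/L\le1/16,\qquad(1-w)\log L>(c/c_1)\Lambda.\tag{5.2}$$

Take $T=r^3$. Call $\lfloor wr\rfloor$ of the columns *signal columns*. From the others, form $k=\lfloor(1-w)r/L\rfloor$ blocks of $L$ columns each. Any remaining columns have color $0$.

Choose $\sigma$ uniformly from $\{\sigma\in\mathbb Z_L^k:\sigma_1=0\}$, and define $g$ as follows.

1. For each row $j$, choose an independent uniform $U_j\in\mathbb Z_L$. In block $b$ of that row, color position $\sigma_b+U_j$ with $1$ and the other positions with $0$.
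2. On the arcs of the signal columns, write a binary word $C(\sigma)$ and flip its bits independently with probability $\xi$. The codebook $C$ is fixed and known.

Any one row determines $\sigma$. Reconstruct by $C(\sigma)$ on the signal columns and by $0$ elsewhere. The expected loss is at most $1/L+w\xi<\varepsilon$, so Proposition 5.1 applies.

Now consider $N$ observations and an independent test point $X$. With probability tending to one, these $N+1$ points lie in different rows. Given such locations, the colors at the points in the blocks are independent Bernoulli variables with parameter $1/L$. They are also independent of all the signal colors. If $X$ is in a block, the best error probability is therefore $1/L$.

Choose $C$ with independent fair bits. The number of the $N+1$ points in signal columns is $(1+o(1))wcr\Lambda$ in probability. The codebook has $L^{k-1}$ words, and by (5.2)
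$$\lim_{r\to\infty}\frac{(k-1)\log L}{wcr\Lambda}=\kappa\,\frac{c_1(1-w)\log L}{c\Lambda}>\kappa.$$
By soft covering, the colors at these points are asymptotically independent and fair, on average over $C$ and the locations. If $X$ is in a signal column, the best error probability thus averages $1/2-o(1)$.

Consequently, some codebook gives
$$B_N\ge\frac{1-w}L+\frac w2-o(1)\qquad(r\to\infty).$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. By (5.1), the lower bound tends to
$$\frac{c_1\kappa+1/2}{c_1\kappa+\xi}=\frac\beta\rho=\Psi(c_1).$$
Letting $c_1\downarrow c$ completes the proof of Theorem 4.1. □

## 6. Rates of convergence

When good designs are available at every size, the loss is smaller than a single design would suggest.

**Theorem 6.1.** *Let $\alpha>0$, and let $\delta_r$ be a procedure of size $r$ for each $r\ge1$. There are rules $\delta'_N$, based on $N$ observations, with the following property. If every $\delta_r$ is balanced at $a$ and $R(a,\delta_r)\le Ar^{-\alpha}$ for all $r$, then*
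$$R(a,\delta_N')\le C(A+1)\,N^{-\alpha}(\log N)^{\alpha/(1+\alpha)}\qquad(N\ge2),$$
*where $C$ depends only on $\alpha$ and $m$. The same statement holds for Bayes risks if the procedures are balanced at almost every pattern.*

**Proof.** Start from the uniform forecast, whose score is $h_0=\log m$. Put $E_0=2^{\lceil\alpha\rceil+1}$.

At stage $j\ge1$, use the procedure $\delta_{2^j}$ with $\eta=2^{-\alpha j-1}$. Convert the previous forecast into a guess by (3.1). Apply Proposition 3.1(i) with $E_02^j$ new observations. By (3.2), the new score satisfies
$$h_j\le C_1(A+1)\,j2^{-\alpha j}+h_{j-1}/E_0.$$
By induction, $h_j\le C_2(A+1)j2^{-\alpha j}$. The first $j$ stages use fewer than $E_02^{j+1}$ observations. Thus $N/2$ observations give a forecast of score
$$h\le C_3(A+1)N^{-\alpha}\log N.$$

Convert this forecast into a guess for $\delta_r$, where $r=\lceil N(\log N)^{-1/(1+\alpha)}\rceil$. Apply Proposition 3.2 with $\beta=1$ and $k=\lfloor N/2\rfloor$. The risk is at most $2(Ar^{-\alpha}+rh/k)$, which is the required bound. All the inequalities are linear in the risks, so they may be integrated against a prior. □

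For the converse, identify $[0,1]$ with $\{0,1\}^{\mathbb N}$ by binary digits. This is a compact group under digitwise addition $\oplus$. A pattern depending on finitely many digits has finitely many cells.

**Theorem 6.2.** *For every $\alpha>0$ there is an invariant prior on two-color patterns depending on finitely many digits with the following properties. Fixed procedures of size $r$ attain Bayes risk $O(r^{-\alpha})$, while for some $c>0$,*
$$B_N\ge c\,N^{-\alpha}(\log N)^{\alpha/(1+\alpha)}\qquad\text{for all }N\ge2.$$

**Proof.** *The prior.* For each $j\ge j_0$, where $j_0$ is large, put
$$M=4^j,\qquad l=\lceil\min(\alpha,1)j\rceil,\qquad L=2^l.$$
Let $T$ be the least power of two that is at least $j^{1/(1+\alpha)}$. Put $k=M/(2TL)$ and $s=kl/4$.

The first $2j$ digits define $M$ arcs. The last $\log_2T$ of these digits specify a row, and the others specify a column. Divide the left half of each row into $k$ blocks of $L$ arcs. Each block will contain exactly one arc of color $1$, called a *mark*. The positions of the marks in a row form a vector $U\in\mathbb F_2^{kl}$.

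Let $F:\mathbb F_2^{kl}\to\mathbb F_2^s$ be a linear surjection, to be chosen below. Draw $\sigma\in\mathbb F_2^s$ uniformly. Given $\sigma$, draw the vectors $U$ of the rows independently and uniformly from $F^{-1}(\sigma)$. Display the bits of $\sigma$ on $s$ specified arcs in the right half, and give all other arcs color $0$. Call the resulting pattern $g$. The marks have measure $1/(2L)$ and the display has measure $l/(8TL)$, so $W(g=1)\le1/16$.

Put $Q_j(x)=x_1x_2\oplus\dots\oplus x_{2j-1}x_{2j}$. Choose $j$ with probability $\lambda_j=c_0LM^{-\alpha}$, where $c_0$ is a normalizing constant. This is possible because $LM^{-\alpha}\le2^{1-\alpha j}$. Choose $v$ uniformly from $\mathbb F_2^{2j}$, and put
$$a(x)=Q_j(x\oplus v)\oplus g(x\oplus v).$$
This prior is invariant.

*The design.* Let $2^p\le r/2<2^{p+1}$. Sample the $2^p$ points whose digits after the $p$th vanish, and draw the remaining points independently and uniformly.

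Distinct pairs $(j,v)$ give distinct quadratic polynomials $Q_j(\cdot\oplus v)$. Any two of these differ on a set of measure at least $1/4$. The pattern $a$ is therefore within $1/16$ of the true polynomial and at least $3/16$ from every other one. Among the $O(r^2)$ pairs with $j\le\log_2r$, select one with least empirical disagreement at the independent points. By Hoeffding's inequality and the tail bound on $\lambda_j$, the selection is correct except with probability $O(r^{-\alpha})$.

Suppose it is correct. There are three cases.

1. If $2^p\ge M$, all of $g$ is seen, and the loss is zero.
2. If $M/T\le2^p<M$, a whole row is seen. This determines $\sigma$, and the loss is at most $1/(2L)$.
3. If $2^p<M/T$, estimate $g$ by zero. The loss is $O(T^\alpha/L)$, since $l/T=O(T^\alpha)$.

Both $M$ and $M/T$ at least double when $j$ increases by one. The Bayes risk is therefore
$$O\Big(r^{-\alpha}+\sum_{j:\,M>2^p}M^{-\alpha}+\sum_{j:\,M/T>2^p}(M/T)^{-\alpha}\Big)=O(r^{-\alpha}).$$
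The auxiliary points can again be fixed.

*The random sample.* Given $N$, take the least $j\ge j_0$ with $M\ge32N$. We bound the contribution of this component, with $j$ and $v$ revealed. By monotonicity we may assume $N=M/32$, so the choice of $F$ will depend only on $j$.

Consider one row with uniform $U$. Let $O$ consist of all the sample locations, together with the colors observed in the left half of this row. Given $O$, the vector $U$ is uniform on some set $A(O)$.

The probability that more than $k/4$ marks of the row are hit is at most
$$(4eN/M)^{k/4}=(e/8)^{k/4}.$$
For fixed locations, there are at most $2^kL^{k/4}$ outcomes in which at most $k/4$ marks are hit. Hence
$$P\big(|A(O)|<L^{k/2}\big)\le(e/8)^{k/4}+(2L^{-1/4})^k.$$

We use the leftover hash lemma of Impagliazzo, Levin and Luby (1989). If $F$ is a uniformly chosen linear map into $\mathbb F_2^s$ and $U$ is uniform on a set $A$, then the law of $F(U)$, given $F$, has expected total variation distance at most $\frac12(2^s/|A|)^{1/2}$ from uniform.

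Here $L^{k/2}=2^{2s}$. Thus there is an $F$ for which the conditional law of $F(U)$ given $O$ has expected distance at most $e^{-c'k}$ from uniform, with $c'>0$ an absolute constant. This $F$ is surjective, since otherwise the distance would always be at least $1/2$. We use it in the prior. Each row then has uniform $U$, with $\sigma=F(U)$.

Given $\sigma$ and the locations, the rows are independent. Replace their mark vectors, one at a time, by uniform vectors independent of $\sigma$. This changes the joint law of $\sigma$ and the observations by at most $Te^{-c'k}$ in total variation. That is less than $1/8$ when $j_0$ is large.

After the replacement, every display arc that has not been sampled carries a fair bit independent of the observations. Each arc is unsampled with probability at least $31/32$. The expected loss on the display, under the original law, is therefore at least
$$\frac sM\Big(\frac{31}{64}-\frac18\Big)\ge\frac s{4M}.$$
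It follows that
$$B_N\ge\lambda_j\,\frac s{4M}=\frac{c_0}{32}\,M^{-\alpha}\,\frac lT.$$
For the original $N$, we have $M\asymp N$ and $l/T\asymp(\log N)^{\alpha/(1+\alpha)}$. This proves the theorem. □

## 7. Appendix

**Proof of Proposition 4.1.** Let $w$ attain the minimum defining $G(q)$, and let $b'$ be a mode of $q$. Suppose that $w_b>0$ and $b\ne b'$. Moving mass from $b$ to $b'$ cannot lower the objective, so
$$q_b|\ell'(w_b)|\ge q_{b'}|\ell'(w_{b'})|.$$
The values of $|\ell'|$ on $[0,1]$ differ by a factor of at most $e^\beta$. Hence $q_b\ge\tau$. It follows that $w_b=0$ for every $b\notin\mathcal L(q)$.

Put $f(t)=(1-\ell(t)/\rho)_+$. We show that
$$\sum_bf(w_b)\le1.\tag{7.1}$$
The function $1-\ell/\rho$ is concave. It equals $1/2$ at $1/2$ and $1$ at $1$. Its tangent $A$ at $1/2$ therefore has slope at least one, and $f\le\min(1,A_+)$.

If every $w_b\le1/2$, then $f(w_b)\le w_b$, and (7.1) follows. Otherwise, suppose that $w_1>1/2$. The function $A_+$ is convex and vanishes at zero, so it is superadditive. Also $A(1-t)=1-A(t)$. Hence
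$$\sum_{b\ne1}f(w_b)\le A_+(1-w_1)=(1-A(w_1))_+\le1-f(w_1),$$
which proves (7.1).

For $b\in\mathcal L(q)$, we have $\ell(w_b)\ge\rho(1-f(w_b))$. For $b\notin\mathcal L(q)$, we have $\ell(w_b)-1/c_0=\beta-1/c_0=\rho$. Multiplying by $q_b$, summing and using (7.1),
$$G(q)-d(q)/c_0\ge\rho\Big(1-\sum_bq_bf(w_b)\Big)\ge\rho\operatorname{err}(q).\qquad\square$$

**Proof of Proposition 4.2.** Put $t=\zeta/\beta$. For $0\le v\le\zeta$, we have $e^{-v}\le1-(1-\zeta)v$. The variational inequality for relative entropy therefore gives
$$\mathrm{KL}(P\|Q)\ge-tE_P\psi-\log E_Qe^{-t\psi}\ge-tE_P\psi+(1-\zeta)tE_Q\psi.$$
Divide by $t$. □
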